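\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{exmpl}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\AIF}{\mathrm{AIF}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{On the Optimal Tradeoff between Adversarial Robustness and Outlier Robustness in Multivariate Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
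\maketitle

\begin{abstract}
In this paper, we determine how small the adversarial influence function (AIF) of an estimator can be when its gross-error sensitivity is bounded. Bayraktar and Lai treated this problem for monotone $M$-estimators of univariate location and scale under $\ell_2$ attacks. We solve it for smooth parametric models of any dimension and for every $\ell_p$ attack with $1<p\le\infty$, without restricting the defender to $M$-estimators. We first give a formula for the optimal tradeoff. No consistent, locally Lipschitz estimator with locally bounded sensitivity beats it outside a null set of parameters, and one estimator attains it at all parameters simultaneously. We then show that the price of maximal outlier robustness changes abruptly when the number of parameters passes $p/(p-1)$. Finally, we characterize the unrestricted optimum for joint location and scale estimation. Unless the model has an exact shifted Pareto tail, it is strictly better than the best monotone $M$-estimator at every sensitivity level above the minimum.
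\end{abstract}

\section{Introduction}

Classic robust statistics protects an estimator against a small fraction of arbitrary data points \citep{Huber64,Hampel86}. The standard local measure of this protection is the gross-error sensitivity, the supremum of the norm of the influence function (IF). An adversary with access to the dataset poses a different threat, as it can move every point by a small and carefully chosen amount. The two threats call for opposite designs. The sample mean is as stable as possible under small movements but has an unbounded IF, while the median resists outliers but follows the movement of a single point.

\citet{Lai20} introduced the adversarial influence function (AIF) to measure the effect of such an adversary, and optimized it under an IF constraint for a scalar location or scale parameter. \citet{BL19} computed the AIF of multivariate $M$-estimators. They pointed out that the design problem then becomes a coupled variational problem in several dimensions, and they treated one case in which it separates. Their Theorem 4.1 concerns the location and scale of a symmetric density on the line, $\ell_2$ attacks, and $M$-estimators whose two components are monotone on the half line. This leaves three questions: 1) What is the optimal tradeoff in a general model, and can a defender gain by leaving the class of $M$-estimators? 2) How does the tradeoff depend on the dimension? 3) Is anything lost by requiring monotonicity?

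Later work has concentrated on neighboring problems. The Wasserstein--Cram\'er--Rao theory of \citet{LiZhao23} and \citet{GJS25} finds, in general models, the least mean squared gradient of an estimator with respect to the data. This corresponds to $\ell_2$ attacks with no constraint on outliers. \citet{JYGS26} find the optimal tradeoff between that quantity and the variance. Both of their criteria are quadratic, and their optimal scores solve linear equations. The tradeoff between variance and gross-error sensitivity is Hampel's problem \citep{Hampel86,Rieder94}. For the Gaussian mean, \citet{IKMS26} bound the sensitivity to outliers of all accurate estimators from below, up to a constant factor. Error rates for mean estimation under both kinds of corruption are studied by \citet{PP24}. To our knowledge, the exact tradeoff between AIF and IF has not been determined beyond the univariate models above.

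In this paper, we answer the three questions for data in $\R^m$, parameters in $\R^q$, and $\ell_p$ attacks with $1<p\le\infty$.

Firstly, we give a formula $A^*(\theta,\xi)$ for the least AIF at the parameter $\theta$ when the gross-error sensitivity is at most $\xi$ (Theorem~\ref{thm:main}). The model needs no symmetry, no moments, and no finite Fisher information. The lower bound does not require the estimator to be unbiased, asymptotically linear, or even $\sqrt N$-consistent. The bound is attained at all $\theta$ by one estimator, and it is approached by smooth $M$-estimators.

Secondly, under a nondegeneracy condition, we find the order of $A^*$ as $\xi$ decreases to its least possible value (Theorem~\ref{thm:edge}). For $\ell_2$ attacks, the AIF diverges like a power with one parameter and at most like the square root of a logarithm with two. With three or more parameters it stays bounded. Hence the severe conflict suggested by the mean and the median is a low dimensional effect.

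Thirdly, we solve the location-scale problem without monotonicity (Theorem~\ref{thm:ls}). The two components of the solution remain coupled, and apart from one exceptional form of tail the solution is never monotone. The gain can be large. In the Cauchy model, sensitivity $2$ is compatible with AIF $\sqrt6$, whereas every monotone $M$-estimator has sensitivity above $2.1$, whatever its AIF.

Several ingredients are borrowed. The formula for the least gross-error sensitivity is classic \citep[Section 5.5]{Rieder94}. Splitting a change of distribution into a transport term and a source term is the idea behind the distances of \citet{PR14} and the bounds of \citet{JYGS26}. Our lower bound uses the projection of \citet{Hajek68}, and its almost everywhere form is modeled on \citet{LeCam53} and \citet{Bahadur64}. The logarithm in Theorem~\ref{thm:edge} has the same origin as the energy of a vortex \citep{BBH94}.

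The rest of the paper proceeds as follows. Section~\ref{sec:model} sets up the problem. Section~\ref{sec:general} states the general results, and Section~\ref{sec:ls} treats location and scale. Section~\ref{sec:ex} works out examples, including a closed form solution for Gaussian location in every dimension. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Model}\label{sec:model}

In this section, we define the two robustness measures for general estimators and then recall their form for $M$-estimators. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\phi\|_\infty=\sup_x\|\phi(x)\|$ for a function $\phi$, and $D\phi$ is its Jacobian. We fix $1<p\le\infty$ and let $r=p/(p-1)\in[1,\infty)$ be the conjugate exponent.

\subsection{Problem Formulation}

The columns of $\Xv=[x_1,\dots,x_N]$ are i.i.d.\ in $\R^m$ with law $F_\theta$ and density $f_\theta$, where $\theta$ lies in an open set $\Theta\subset\R^q$. Our standing assumption is the following.
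\begin{itemize}
\item[(A)] The map $\theta\mapsto f_\theta$ is one-to-one and continuously differentiable into $L^1(\R^m)$. For each $\theta$, the $q$ components of its gradient $\dot f_\theta$ are linearly independent.
\end{itemize}
This covers, for example, regular exponential families of densities, the Gaussian and multivariate $t$ location-scatter models, and linear regression with Gaussian errors and a known design density having a finite mean.

We use the adversary of \citet{BL19}. It sees $\Xv$ and adds a matrix $\Delta\Xv$ whose entrywise norm satisfies $\|\Delta\Xv\|_p\le(mN)^{1/p}\delta$. The AIF of an estimator $t_N$ is
\[
\AIF(t_N,\Xv,p)=\lim_{\delta\downarrow0}\frac1\delta\max_{\Delta\Xv}\|t_N(\Xv+\Delta\Xv)-t_N(\Xv)\|_1 .
\]
Let $\Sigma=\{-1,1\}^q$. Wherever $t_N$ is differentiable, the duality of $\ell_p$ and $\ell_r$ gives
\begin{equation}\label{eq:aif}
\AIF(t_N,\Xv,p)=(mN)^{1/p}\max_{\sigma\in\Sigma}\|\nabla(\sigma^Tt_N)(\Xv)\|_r ,
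\end{equation}
as in their Theorem 3.1. A general estimator need not have an IF. We therefore use its finite sample version, Tukey's sensitivity curve \citep[Section 2.1]{Hampel86}:
\[
\SC_N(x)=N\,[t_N(x_1,\dots,x_{N-1},x)-t_{N-1}(x_1,\dots,x_{N-1})].
\]
For a sequence $t=(t_N)$, set
\begin{align*}
a_N(\theta)&=\big(\E_\theta[\AIF(t_N,\Xv,p)^r]\big)^{1/r}, & \AIF(t,F_\theta,p)&=\limsup_{N\to\infty}a_N(\theta),\\
\gamma_N(\theta)&=\sup_x\E_\theta\|\SC_N(x)\|, & \gamma^*(t,F_\theta)&=\limsup_{N\to\infty}\gamma_N(\theta).
\end{align*}
The defender chooses from the class $\mathcal T$ of all sequences such that
\begin{itemize}
\item each $t_N$ is a locally Lipschitz, permutation invariant function of the data points;
\item $t_N\to\theta$ in probability under each $F_\theta$;
\item $\limsup_N\sup_{\theta\in K}\gamma_N(\theta)<\infty$ for each compact $K\subset\Theta$.
\end{itemize}
Some regularity in the data is needed, because rounding an estimator to a fine grid typically makes its AIF vanish almost surely. The defender's goal is to minimize $\AIF(t,F_\theta,p)$ subject to $\gamma^*(t,F_\theta)\le\xi$.

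\subsection{M-Estimator and Influence Function}

An $M$-estimator solves $\sum_n\psi(x_n,t_N)=0$. Its IF at $F_\theta$ is $\phi=-(\E_\theta\,\partial_\theta\psi)^{-1}\psi(\cdot,\theta)$, and its gross-error sensitivity is $\|\phi\|_\infty$. Under the usual regularity conditions, Fisher consistency and its derivative in $\theta$ give
\[
\cM_\theta\phi:=\Big(\int\phi f_\theta,\ \int\phi\dot f_\theta^T\Big)=(0,I),
\]
and the large sample limit of \eqref{eq:aif} is
\[
\cA_\theta(\phi):=m^{1/p}\max_{\sigma\in\Sigma}\Big(\int\|\nabla(\sigma^T\phi)\|_r^r\,f_\theta\Big)^{1/r}.
\]
Let $\cL_\theta$ be the space of bounded, locally Lipschitz $\phi:\R^m\to\R^q$ with $\cA_\theta(\phi)<\infty$. The design problem for $M$-estimators is then
\begin{equation}\label{eq:primal}
\inf_{\phi\in\cL_\theta}\ \cA_\theta(\phi)\qquad\text{s.t.}\qquad\cM_\theta\phi=(0,I),\quad\|\phi\|_\infty\le\xi .
\end{equation}

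For $b\in\R^q$ and $\Lambda\in\R^{q\times q}$, write $g_{b,\Lambda}=bf_\theta+\Lambda\dot f_\theta$, so that
\[
\langle(b,\Lambda),\cM_\theta\phi\rangle=\int\phi^Tg_{b,\Lambda},\qquad\langle(b,\Lambda),(0,I)\rangle=\tr\Lambda .
\]
Since $\int\dot f_\theta=0$, assumption (A) makes $\int\|g_{b,\Lambda}\|$ a norm in $(b,\Lambda)$. Problem \eqref{eq:primal} is therefore infeasible when $\xi$ is below
\begin{equation}\label{eq:xistar}
\xi_*(\theta)=\max\Big\{\tr\Lambda:\ \int\|g_{b,\Lambda}\|\le1\Big\}.
\end{equation}
This is the classic least gross-error sensitivity. It is positive and continuous in $\theta$. We drop $\theta$ from the notation when it is fixed.

\section{Characterizing the Optimal Tradeoff}\label{sec:general}

In this section, we first determine the optimal tradeoff under (A) alone. We then study it near $\xi_*$.

\subsection{General Case}

Let $\mathcal V$ be the set of families $v=(v_\sigma)_{\sigma\in\Sigma}$ of vector fields on $\R^m$ with
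\[
\sum_{\sigma\in\Sigma}\Big(\int\|v_\sigma\|_p^p\,f_\theta\Big)^{1/p}\le m^{1/p},
\]
where essential suprema are used if $p=\infty$. Define
\[
\cR(b,\Lambda,v)=\sup\Big\{\int\chi^Tg_{b,\Lambda}-\sum_\sigma\int\nabla(\sigma^T\chi)^Tv_\sigma f_\theta:\ \chi\in C_c^\infty(\R^m,\R^q),\ \|\chi\|_\infty\le1\Big\}.
\]
This is the total variation of $g_{b,\Lambda}+\sum_\sigma\sigma\dv(f_\theta v_\sigma)$. It has a simple meaning. The adversary imitates a change of parameter by moving the data along the fields $v_\sigma$, and $\cR$ measures what is left to be supplied by outliers. For $\xi\ge0$, set
\begin{equation}\label{eq:dual}
A^*(\theta,\xi)=\sup\big\{\tr\Lambda-\xi\,\cR(b,\Lambda,v):\ v\in\mathcal V,\ \cR(b,\Lambda,v)<\infty\big\}.
\end{equation}
As a supremum of nonincreasing affine functions, $A^*(\theta,\cdot)$ is convex, nonincreasing and right continuous. Our main result is the following.

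\begin{thm}\label{thm:main}
Assume (A) and let $1<p\le\infty$.
\begin{enumerate}
\item[(i)] For every $\theta$ and $\xi>\xi_*(\theta)$, $A^*(\theta,\xi)$ is finite and equals the value of \eqref{eq:primal}. This value is unchanged if $\phi$ is restricted to $C_c^\infty$.
\item[(ii)] For every $t\in\mathcal T$ and Lebesgue almost every $\theta$, we have $\gamma^*(t,F_\theta)\ge\xi_*(\theta)$ and
\[
\AIF(t,F_\theta,p)\ge A^*\big(\theta,\gamma^*(t,F_\theta)\big).
\]
\item[(iii)] For every continuous function $\xi(\cdot)>\xi_*(\cdot)$ on $\Theta$, there is $t\in\mathcal T$ such that
\[
\gamma^*(t,F_\theta)\le\xi(\theta)\quad\text{and}\quad\AIF(t,F_\theta,p)\le A^*(\theta,\xi(\theta))\qquad\text{for all }\theta\in\Theta .
\]
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The proof of (iii) gives more. On a compact set of parameters, any continuous bound strictly above $A^*(\theta,\xi(\theta))$ is met by a fixed $M$-estimator whose $\psi$ is bounded and smooth in $x$. For that estimator our two measures equal $\cA_\theta(\phi)$ and $\|\phi\|_\infty$, the measures used by \citet{BL19}.

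When $p=2$, optimality can be checked through a system of equations with an obstacle. Write $\cE(\phi)=\int\|D\phi\|^2f$.

\begin{prop}\label{prop:verify}
Let $p=2$ and $\xi>\xi_*$. Let $\phi$ be feasible in \eqref{eq:primal}, with $\int\nabla\phi_i^T\nabla\phi_j\,f=0$ for $i\ne j$. Suppose that, in the sense of distributions,
\begin{equation}\label{eq:obstacle}
\dv(f\nabla\phi_i)+(g_{b,\Lambda})_i=\lambda\phi_i,\qquad i=1,\dots,q,
\end{equation}
for some $b,\Lambda$ and some integrable function $\lambda\ge0$ that vanishes on $\{\|\phi\|<\xi\}$. Then $\phi$ solves \eqref{eq:primal}, and $A^*(\xi)^2=m\,\cE(\phi)$.
\end{prop}
\begin{proof}
Let $\tilde\phi$ be feasible. Averaging over $\sigma$ gives $\cA(\tilde\phi)^2\ge m\,\cE(\tilde\phi)$, with equality for $\phi$. By Lemma~\ref{lem:approx}(a) we may test \eqref{eq:obstacle} with $\tilde\phi-\phi$. Since $\cM(\tilde\phi-\phi)=0$,
\[
\tfrac12\cE(\tilde\phi)-\tfrac12\cE(\phi)\ge\int\langle D\phi,D(\tilde\phi-\phi)\rangle f=\int\lambda\,(\xi^2-\phi^T\tilde\phi)\ge0.\qedhere
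\]
\end{proof}

\subsection{The Price of Maximal Outlier Robustness}

Fix $\theta$ and suppose $f>0$. Take a maximizer $(b_*,\Lambda_*)$ in \eqref{eq:xistar} and put $S=g_{b_*,\Lambda_*}/f$. The function $\xi_*\int\|g_{b,\Lambda}\|-\tr\Lambda$ has its minimum at $(b_*,\Lambda_*)$. If $S\ne0$ almost everywhere, it is differentiable there, and so
\begin{equation}\label{eq:phistar}
\cM\phi_*=(0,I)\qquad\text{for}\qquad\phi_*=\xi_*S/\|S\| .
\end{equation}
This is the classic IF of least gross-error sensitivity. Its singularities are the zeros of $S$, and they govern the optimal tradeoff near $\xi_*$.

\begin{thm}\label{thm:edge}
Assume (A) and let $1<p<\infty$. Suppose that $f>0$, that $f$ and $\dot f$ are $C^2$ in $x$, that $\mathcal Z=\{S=0\}$ is compact, and that $DS$ has rank $q$ on $\mathcal Z$. Suppose also that $(\|DS\|/\|S\|)^rf$ is integrable outside some ball.
\begin{enumerate}
\item[(i)] If $\mathcal Z=\emptyset$ or $q>r$, then $A^*$ is bounded on $[\xi_*,\infty)$.
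\item[(ii)] If $\mathcal Z\ne\emptyset$ and $q=r$, then $A^*(\xi_*+\epsilon)\asymp(\log(1/\epsilon))^{1/r}$ as $\epsilon\downarrow0$.
\item[(iii)] If $\mathcal Z\ne\emptyset$ and $q<r$, then $A^*(\xi_*+\epsilon)\asymp\epsilon^{-\frac{r-q}{r(q+1)}}$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:edge}.
\end{proof}

For $p=2$ and $\mathcal Z\ne\emptyset$, the AIF is thus of order $\epsilon^{-1/4}$ for $q=1$, of order $\sqrt{\log(1/\epsilon)}$ for $q=2$, and bounded for $q\ge3$.

\section{Joint Location-Scale Estimation}\label{sec:ls}

In this section, we return to the setting of \citet{BL19}. Here $p=2$, and $F_\theta$ is the law of $\theta_1+\theta_2Z$ with $\theta_2>0$, where $Z$ has an even density $f_0$ and distribution function $F_0$. We assume that $f_0$ is positive and locally absolutely continuous, with $\int(1+|z|)|f_0'(z)|\di z<\infty$. Then (A) holds, and $(1+|z|)f_0(z)\to0$ at infinity. A change of variables gives $A^*(\theta,\theta_2\xi)=A^*((0,1),\xi)$, so we take $\theta=(0,1)$. At this point $\dot f=(-f_0',-(zf_0)')^T$, and the constraint $\cM\phi=(0,I)$ reads
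\[
\E\phi(Z)=0,\qquad\E\phi'(Z)=(1,0)^T,\qquad\E[Z\phi'(Z)]=(0,1)^T,
\]
with the last expectation understood as an improper integral.

Call $\phi$ \emph{monotone} if $\phi_1$ is odd, $\phi_2$ is even, and both are nondecreasing on $[0,\infty)$. Let $A_{\rm mon}(\xi)$ be the infimum of $\cA(\phi)$ over locally absolutely continuous monotone $\phi$ satisfying the constraints of \eqref{eq:primal}, with $\inf\emptyset=\infty$. This is the value of the problem addressed by Theorem 4.1 of \citet{BL19}.\footnote{We compare with the problem as posed there, rather than with the printed solution. The latter sets $\psi_2(0)=-\int_0^\infty\psi_2'(1-F_0)$, whereas Fisher consistency requires twice this value.}

\begin{thm}\label{thm:ls}
Let $\xi>\xi_*$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:primal} has a unique solution $\phi$. It is $C^1$, with $\phi_1$ odd and $\phi_2$ even.
\item[(ii)] Among feasible functions with these parities, the solution is characterized by
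\begin{equation}\label{eq:ls}
\phi_1'(z)=\alpha-\frac{\int_z^\infty\lambda\phi_1}{f_0(z)},\qquad
\phi_2'(z)=\beta z+\frac{\kappa(1-F_0(z))-\int_z^\infty\lambda\phi_2}{f_0(z)}
\end{equation}
for some constants $\alpha,\beta>0$ and $\kappa\in\R$, and some integrable $\lambda\ge0$ vanishing on $\{\|\phi\|<\xi\}$.
\item[(iii)] Suppose there are no $C,z_0,\nu>0$ such that $1-F_0(z)=C(z-z_0)^{-\nu}$ for all large $z$. Then $\phi$ is not monotone, and
\[
A^*(\xi)<A_{\rm mon}(\xi).
\]
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:ls}.
\end{proof}

Part (iii) applies to the Gaussian, logistic and Cauchy densities, and to the Laplace density used in the numerical study of \citet{BL19}. The reason for the gain is geometric. Once both components are positive, a monotone curve $z\mapsto\phi(z)$ must stop when it reaches the circle of radius $\xi$. An unrestricted curve can continue along the circle, shifting its influence between location and scale. On such an arc, writing $\phi=\xi(\sin\omega,-\cos\omega)^T$ reduces \eqref{eq:ls} to
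\[
\xi(f_0\omega')'=\alpha f_0'\cos\omega+\big(\beta(zf_0)'-\kappa f_0\big)\sin\omega .
\]

\section{Examples}\label{sec:ex}

In this section, we evaluate the results in three models. We take $p=2$ unless stated otherwise.

\subsection{Location and Scale}

\begin{exmpl}\textbf{Cauchy model.}
Let $u=2\arctan z$, which is uniform on $(-\pi,\pi)$. The score $\dot f/f_0=(\sin u,-\cos u)^T$ has norm one, and $\phi=2\dot f/f_0$ satisfies $\cM\phi=(0,I)$. Hence $\xi_*=2$, with maximizer $(0,I)$ in \eqref{eq:xistar}. As $u'=1+\cos u$, we have $\cA(\phi)^2=4\E(1+\cos u)^2=6$.

Now let $\phi$ be monotone and feasible. On $(\pi/2,\pi)$, the function $\sin u+\cos u$ has integral zero and changes sign once, from positive to negative. Its integral against $\phi_1$ is therefore at most zero, and
\[
2\pi=\int_0^\pi(\phi_1\sin u-\phi_2\cos u)\di u\le\frac{\pi\xi}2+\int_{\pi/2}^\pi(\phi_1+\phi_2)|\cos u|\di u\le\Big(\frac\pi2+\sqrt2\Big)\xi .
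\]
As a result,
\[
A^*(\xi)\le\sqrt6\quad\text{and}\quad A_{\rm mon}(\xi)=\infty\qquad\text{for }2\le\xi<\frac{4\pi}{\pi+2\sqrt2}=2.104\ldots
\]
\end{exmpl}

\begin{exmpl}\textbf{Gaussian model.}
Averaging $g_{b_*,\Lambda_*}$ with its reflection, as in Appendix~\ref{app:ls}, we may take $S=(c_1z,\,c_2z^2+c_3)^T$. This is a nonzero polynomial, so \eqref{eq:phistar} holds. It forces $c_1\ne0$ and forces $S_2$ to change sign, so $c_2c_3<0$. Thus $\mathcal Z=\emptyset$ and $\|S'\|/\|S\|$ is bounded. By Theorem~\ref{thm:edge}, $A^*$ is bounded on $[\xi_*,\infty)$.

In contrast, $A_{\rm mon}=\infty$ on a right neighborhood of $\xi_*$. Otherwise, Helly's selection theorem would give a monotone, possibly discontinuous $\phi$ with $\cM\phi=(0,I)$ and $\|\phi\|_\infty\le\xi_*$. The identity $\int\phi^TSf_0=\xi_*\int\|S\|f_0$ would then give $\phi=\phi_*$ almost everywhere. But the first component of $\phi_*$ is nonzero and tends to zero at infinity, so it is not monotone.
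\end{exmpl}

\subsection{Multivariate Gaussian Location}

Let $F_\theta=\mathcal N(\theta,I_m)$, so that $q=m$. Take $\theta=0$ and write $\rho=\|x\|$. The function $(m/\E\rho)\,x/\rho$ satisfies $\cM\phi=(0,I)$, and hence $\xi_*=m/\E\rho$ and $S=x/\E\rho$. Theorem~\ref{thm:edge} applies with $\mathcal Z=\{0\}$ for every $1<p<\infty$, so all three of its regimes occur.

For $p=2$ we can give the whole curve. Let ${}_1F_1$ be Kummer's function and, for $R>0$, define
\[
H(\rho)=\rho\;{}_1F_1\Big(\frac12;\frac m2+1;\frac{\rho^2}2\Big),\qquad
u_R(\rho)=\min(\rho,R)-\frac{H(\min(\rho,R))}{H'(R)},\qquad
\alpha_R=\frac m{\E[\rho\,u_R(\rho)]}.
\]

\begin{prop}
Every $\xi>\xi_*$ equals $\alpha_Ru_R(R)$ for some $R>0$. For this $R$, the function $\phi(x)=\alpha_Ru_R(\rho)\,x/\rho$ solves \eqref{eq:primal}, and
\[
A^*(\xi)^2=m\,\alpha_R^2\,\E\big[u_R'(\rho)^2+(m-1)u_R(\rho)^2/\rho^2\big].
\]
If $m\ge3$, then $m\le A^*(\xi)\le m\sqrt{m/(m-2)}$ for all $\xi\ge\xi_*$.
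\end{prop}
\begin{proof}
We have $\dv(f\nabla(u(\rho)x_i/\rho))=f\,(Lu)\,x_i/\rho$, where
\[
Lu=u''+\Big(\frac{m-1}\rho-\rho\Big)u'-\frac{m-1}{\rho^2}u .
\]
The coefficients of $H=\sum_kc_k\rho^{2k+1}$ are positive and satisfy $(2k+2)(2k+2+m)c_{k+1}=(2k+1)c_k$. Thus $LH=0$ and $H''>0$. It follows that $u_R$ is $C^1$ and nondecreasing, and that $Lu_R+\rho=0$ on $(0,R)$. For $\rho>R$,
\[
Lu_R+\rho=\rho-\frac{(m-1)u_R(R)}{\rho^2}\ge R-\frac{(m-1)u_R(R)}{R^2}=-u_R''(R-)>0 .
\]
So \eqref{eq:obstacle} holds with $b=0$, $\Lambda=\alpha_RI$ and $\lambda=f(Lu_R+\rho)/u_R$. The choice of $\alpha_R$ and orthogonal invariance give the other hypotheses of Proposition~\ref{prop:verify}.

The quantity $\alpha_Ru_R(R)$ is continuous in $R$ and tends to $m/\E\rho$ as $R\downarrow0$. It tends to infinity with $R$, because $\alpha_R\ge1$ and $u_R(\rho)\to\rho$. This proves the first two claims.

Integration by parts gives $\E D\phi=I$ for every feasible $\phi$, so $A^*\ge m$. For $m\ge3$, apply Lemma~\ref{lem:approx}(b) to the functions $\xi_*x/\max(\rho,s)$ with $s\downarrow0$. Since $\E\rho^{-2}=1/(m-2)$, this gives $A^*(\xi_*)^2\le m\xi_*^2(m-1)/(m-2)$. Finally, $(\E\rho)^2\ge m-1$ by the Gaussian Poincar\'e inequality.
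\end{proof}

For $m=1$ we recover the Gaussian solution of \citet{Lai20}. The value $m$ is the AIF of the sample mean. Hence in high dimensions, maximal outlier robustness raises the AIF only by a factor $1+O(1/m)$.

\section{Conclusion}\label{sec:con}

We have determined the optimal tradeoff between AIF and gross-error sensitivity in smooth parametric models, and have shown that general estimators do not improve on the frontier of $M$-estimators. The tradeoff becomes mild once the number of parameters exceeds $p/(p-1)$. For location and scale, reaching it requires giving up monotonicity. The case $p=1$ and attacks of fixed, noninfinitesimal size are not covered here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mathcal C_\theta(a,\xi)$ be the closure of the convex set
\[
\{\cM_\theta\phi:\ \phi\in\cL_\theta,\ \cA_\theta(\phi)\le a,\ \|\phi\|_\infty\le\xi\}.
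\]

\begin{lem}\label{lem:approx}
(a) For $\phi\in\cL_\theta$, there are $\chi_j\in C_c^\infty$ with $\|\chi_j\|_\infty\le\|\phi\|_\infty$, $\chi_j\to\phi$ pointwise, and $\cA_\theta(\chi_j-\phi)\to0$.

(b) If $(0,I)\in\mathcal C_\theta(a,\xi)$, then $A^*(\theta,\xi)\le a$.
\end{lem}
\begin{proof}
(a) Multiply $\phi$ by $k(x/R)$, where $k\in C_c^\infty$ takes values in $[0,1]$ and equals one near the origin. The Jacobian changes by at most $(1-k(x/R))\|D\phi\|+C\|\phi\|_\infty/R$, which tends to zero in $L^r(F_\theta)$ as $R\to\infty$. The product is Lipschitz with compact support. Its mollifications converge to it uniformly, and their Jacobians converge boundedly and almost everywhere. Neither operation increases the supremum norm.

(b) Let $v\in\mathcal V$ and $\cR(b,\Lambda,v)<\infty$. By H\"older's inequality,
\[
\langle(b,\Lambda),\cM_\theta\phi\rangle\le\cA_\theta(\phi)+\|\phi\|_\infty\,\cR(b,\Lambda,v)
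\]
for $\phi\in C_c^\infty$, and by (a) for all $\phi\in\cL_\theta$. Passing to the closure gives $\tr\Lambda\le a+\xi\,\cR(b,\Lambda,v)$.
\end{proof}

\subsection{Part (i)}

By Lemma~\ref{lem:approx}(b), $A^*$ is at most the value of \eqref{eq:primal}. Let $\mathcal D=\{\chi\in C_c^\infty:\|\chi\|_\infty\le\xi\}$ and
\[
V(y)=\inf\{\cA(\chi):\ \chi\in\mathcal D,\ \cM\chi=y\}.
\]
It remains to show that $V(0,I)$ is finite and at most $A^*$.

The convex set $\cM\mathcal D$ has support function $\xi\int\|g_{b,\Lambda}\|$. As $\xi>\xi_*$, this exceeds $\tr\Lambda$ whenever $(b,\Lambda)\ne0$. Hence $(0,I)$ is an interior point of $\cM\mathcal D$. The nonnegative convex function $V$ is thus finite near $(0,I)$ and has a subgradient $(b,\Lambda)$ there. This gives
\[
V(0,I)\le\tr\Lambda+\inf_{\chi\in\mathcal D}\Big\{\cA(\chi)-\int\chi^Tg_{b,\Lambda}\Big\}.
\]
Now $\cA(\chi)=\max_{v\in\mathcal V}\sum_\sigma\int\nabla(\sigma^T\chi)^Tv_\sigma f$. The set $\mathcal V$ is convex and weak-$*$ compact, and this expression is bilinear and weak-$*$ continuous in $v$. By the minimax theorem \citep{Sion58}, the infimum and the maximum can be exchanged. We obtain
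\[
V(0,I)\le\max_{v\in\mathcal V}\{\tr\Lambda-\xi\,\cR(b,\Lambda,v)\}\le A^* .
\]

\subsection{Part (ii)}

It suffices to work in an open cube $Q$ whose closure lies in $\Theta$. Clip each coordinate of $t_N$ to the corresponding side of $\bar Q$. Clipping is a contraction in both $\ell_1$ and $\ell_2$, so it does not increase $a_N$ or $\gamma_N$. Since $A^*$ is nonincreasing, it is enough to treat the clipped estimator. Its mean $\mu_N(\theta)=\E_\theta t_N$ converges boundedly to $\theta$ on $Q$.

\emph{Step 1: projection.} Put $\phi_N(x)=\E_\theta\SC_N(x)$, so that $\|\phi_N\|_\infty\le\gamma_N(\theta)$. By (A) and the product rule, $\mu_N$ is $C^1$. Permutation invariance and $\int\dot f_\theta=0$ give $D\mu_N=\int\phi_N\dot f_\theta^T$. Hence
\[
Y_N(\theta):=\cM_\theta\phi_N=\big(N(\mu_N-\mu_{N-1})(\theta),\ D\mu_N(\theta)\big).
\]
We claim that, when $a_N(\theta)<\infty$,
\begin{equation}\label{eq:member}
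Y_N(\theta)\in\mathcal C_\theta(a_N(\theta),\gamma_N(\theta)).
\end{equation}
Let $\phi_N^R(x)=\E_\theta[\SC_N(x)\,\mathbb I(\max_{n<N}\|x_n\|\le R)]$. This function is bounded by $\gamma_N(\theta)$ and tends to $\phi_N$ pointwise as $R\to\infty$. Since $t_N$ is Lipschitz on bounded sets, $\phi_N^R$ is locally Lipschitz and can be differentiated under the expectation at almost every $x$. Jensen's inequality, permutation invariance and \eqref{eq:aif} yield
\[
\int\|\nabla(\sigma^T\phi_N^R)\|_r^r\,f_\theta\le N^r\,\E_\theta\|\nabla_{x_N}(\sigma^Tt_N)\|_r^r=N^{r-1}\,\E_\theta\|\nabla(\sigma^Tt_N)\|_r^r\le m^{-r/p}a_N(\theta)^r,
\]
where we used $r/p=r-1$. Thus $\cA_\theta(\phi_N^R)\le a_N(\theta)$, and letting $R\to\infty$ proves \eqref{eq:member}.

\emph{Step 2: averaging over sample sizes.} The sequence $Y_N$ need not converge to $(0,I)$, but suitable convex combinations do. Set
\[
\bar Y_k=\frac1{s_k}\sum_{N=k+1}^{2k}\frac{Y_N}N,\qquad s_k=\sum_{N=k+1}^{2k}\frac1N\ge\frac12 .
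\]
The first component of $\bar Y_k$ telescopes to $(\mu_{2k}-\mu_k)/s_k$, which tends to zero boundedly. The second is the Jacobian of an average of the $\mu_N$, so it tends to $I$ in the sense of distributions on $Q$. By the third condition defining $\mathcal T$, the $\bar Y_k$ are uniformly bounded on $Q$ for large $k$. Hence $\bar Y_k\to(0,I)$ weakly in $L^2(Q)$.

By Mazur's lemma, there are finite convex combinations $W_j$ of $\{Y_N:N>j\}$ that converge to $(0,I)$ in $L^2(Q)$. Along a subsequence, they converge almost everywhere.

\emph{Step 3: conclusion.} Fix a point $\theta$ of convergence and let $\xi>\gamma^*(t,F_\theta)$. For large $N$ and all $(b,\Lambda)$, we have $\langle(b,\Lambda),Y_N(\theta)\rangle\le\xi\int\|g_{b,\Lambda}\|$. The same inequality then holds for $W_j(\theta)$ with $j$ large, and for the limit $(0,I)$. Hence $\xi\ge\xi_*(\theta)$.

If also $a>\AIF(t,F_\theta,p)$, then \eqref{eq:member} places $W_j(\theta)$ in the closed convex set $\mathcal C_\theta(a,\xi)$ for large $j$. So this set contains $(0,I)$, and $A^*(\theta,\xi)\le a$ by Lemma~\ref{lem:approx}(b). We finish by letting $a\downarrow\AIF(t,F_\theta,p)$ and $\xi\downarrow\gamma^*(t,F_\theta)$, using right continuity.

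\subsection{Part (iii)}

In Steps 1--3, we fix a compact $K\subset\Theta$ and a continuous function $a(\theta)>A^*(\theta,\xi(\theta))$.

\emph{Step 1: local solutions.} Fix $\theta_0$. The convex function $A^*(\theta_0,\cdot)$ is finite, hence continuous, on $(\xi_*(\theta_0),\infty)$. By (i), there is $\chi\in C_c^\infty$ with $\cM_{\theta_0}\chi=(0,I)$, $\|\chi\|_\infty<\xi(\theta_0)$ and $\cA_{\theta_0}(\chi)<a(\theta_0)$. For $\theta$ near $\theta_0$, the function
\[
\chi^\theta=\Big(\int\chi\dot f_\theta^T\Big)^{-1}(\chi-\E_\theta\chi)
\]
satisfies $\cM_\theta\chi^\theta=(0,I)$. By (A), it also satisfies
\begin{equation}\label{eq:strict}
\|\chi^\theta\|_\infty<\xi(\theta),\qquad\cA_\theta(\chi^\theta)<a(\theta).
\end{equation}
The same argument works with $a$ replaced by any constant above $A^*(\theta_0,\xi(\theta_0))$. It follows that $\theta\mapsto A^*(\theta,\xi(\theta))$ is upper semicontinuous.

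\emph{Step 2: one estimating equation.} Let $K'\subset\Theta$ be a compact neighborhood of $K$. Cover it by finitely many of the neighborhoods from Step 1, with functions $\chi_j$, and take a subordinate partition of unity $w_j(\theta)$. Stack the $\chi_j$ into $h\in C_c^\infty(\R^m,\R^d)$, and let $\eta(\theta)=\E_\theta h$, a $C^1$ map. Then
\[
\sum_jw_j(\theta)\chi_j^\theta=B(\theta)(h-\eta(\theta))
\]
for a continuous matrix function $B$ with $B\,D\eta=I$ on $K'$. By convexity, this function satisfies the bounds \eqref{eq:strict}. Replace $B$ by a sufficiently close smooth approximation. Then $B\,D\eta$ is invertible on $K'$, and by compactness
\[
\phi_\theta:=\big(B(\theta)D\eta(\theta)\big)^{-1}B(\theta)(h-\eta(\theta))
\]
still satisfies \eqref{eq:strict} there.

As $D\eta$ has rank $q$, the map $\eta$ separates all distinct pairs in $K'$ closer than some fixed distance. The remaining pairs form a compact set. By (A), each of them has a neighborhood of pairs that are separated by the mean of one function in $C_c^\infty$. Append finitely many such functions to $h$, and matching zero columns to $B$. This leaves $\phi_\theta$ unchanged and makes $\eta$ one-to-one on $K'$.

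Consider the equation $B(t)(y-\eta(t))=0$. Its derivative in $t$ at $y=\eta(t)$ is $-B\,D\eta$. The implicit function theorem therefore gives a unique local $C^1$ solution near each $(\eta(t),t)$ with $t\in K'$. For small $\epsilon>0$, no $y$ has two distinct solutions $t,t'\in K'$ with $\|y-\eta(t)\|<\epsilon$ and $\|y-\eta(t')\|<\epsilon$. Otherwise, as $\epsilon\downarrow0$, such pairs would have a common subsequential limit by injectivity, which contradicts local uniqueness.

The local solutions thus patch together near $\eta(K)$. Multiplying by a cutoff equal to one near $\eta(K)$, we obtain $\tau\in C_c^1(\R^d,\R^q)$ with
\[
\tau(\eta(\theta))=\theta,\qquad D\tau(\eta(\theta))(h-\eta(\theta))=\phi_\theta\qquad(\theta\in K).
\]

\emph{Step 3: performance.} Let $\bar h_N=N^{-1}\sum_nh(x_n)$ and $t_N=\tau(\bar h_N)$. Whenever $\bar h_N$ is near $\eta(K)$, this is an $M$-estimate with $\psi(x,t)=B(t)(h(x)-\eta(t))$. For all data, we have
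\begin{align*}
\SC_N(x)&=\int_0^1D\tau\Big(\bar h_{N-1}+\frac sN\big(h(x)-\bar h_{N-1}\big)\Big)\di s\ \big(h(x)-\bar h_{N-1}\big),\\
\AIF(t_N,\Xv,p)&=m^{1/p}\max_\sigma\Big(\frac1N\sum_n\|\sigma^TD\tau(\bar h_N)Dh(x_n)\|_r^r\Big)^{1/r}.
\end{align*}
Here $h$ and $Dh$ are bounded, and $D\tau$ is bounded and uniformly continuous. Applying Chebyshev's inequality to the sample averages, we get, uniformly on $K$,
\[
\E_\theta\|t_N-\theta\|\to0,\qquad\gamma_N(\theta)\to\|\phi_\theta\|_\infty<\xi(\theta),\qquad a_N(\theta)\to\cA_\theta(\phi_\theta)<a(\theta).
\]

\emph{Step 4: removing the slack.} By upper semicontinuity, there are continuous functions $a^{(k)}(\theta)>A^*(\theta,\xi(\theta))$ that decrease to it pointwise. Take increasing compact sets $K_k$ whose interiors cover $\Theta$. Let $t^{(k)}$ be the estimator of Step 3 for $K_k$ and $a^{(k)}$. Choose $N_k$, with $N_{k+1}\ge2N_k$, so that for $N\ge N_k$ this estimator satisfies on $K_k$
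\[
\E_\theta\|t_N^{(k)}-\theta\|\le1/k,\qquad\gamma_N(\theta)\le\xi(\theta),\qquad a_N(\theta)\le a^{(k)}(\theta).
\]
An abrupt switch between these estimators would affect the sensitivity curve, so we switch gradually. Let $t_N=t_N^{(1)}$ for $N\le N_2$. For $k\ge2$ and $N_k\le N\le N_{k+1}$, let
\[
t_N=(1-c_{k,N})\,t_N^{(k-1)}+c_{k,N}\,t_N^{(k)},\qquad c_{k,N}=\min(1,N/N_k-1).
\]
These definitions agree at the endpoints. For $N_k<N\le N_{k+1}$, the sensitivity curve of $t$ is the same convex combination of the two sensitivity curves, plus
\[
N(c_{k,N}-c_{k,N-1})\big(t_{N-1}^{(k)}-t_{N-1}^{(k-1)}\big).
\]
The scalar factor is at most $2$. Hence on $K_{k-1}$ we have
\[
\gamma_N(\theta)\le\xi(\theta)+\frac4{k-1},\qquad a_N(\theta)\le a^{(k-1)}(\theta),\qquad\E_\theta\|t_N-\theta\|\le\frac1{k-1}.
\]
So $t\in\mathcal T$, and it has the stated properties. \qed

\section{Proof of Theorem~\ref{thm:edge}}\label{app:edge}

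Below, $c$ and $C$ are positive constants that do not depend on $\epsilon$, $s$ or $\phi$. Since $\Sigma$ spans $\R^q$, we have $\cA(\phi)^r\asymp\int\|D\phi\|^rf$. If $\mathcal Z=\emptyset$, then $\phi_*\in\cL$ is feasible for all $\xi\ge\xi_*$, and we are done.

Now let $\mathcal Z\ne\emptyset$. By the rank condition, $\mathcal Z$ is covered by finitely many relatively compact $C^2$ charts with coordinates $(y,w)\in\{\|y\|<s_0\}\times W$, where $y=S(x)$ and $W$ is a ball in $\R^{m-q}$. The variable $w$ is absent if $m=q$. After shrinking the charts, we may assume that they are bi-Lipschitz and that $f$ is bounded above and below on them.

\emph{Upper bound.} Take a large open ball containing $\mathcal Z$. For small $s>0$, let $\phi_s=\xi_*S/\max(\|S\|,s)$ in this ball and $\phi_s=\phi_*$ outside it. Then $\phi_s$ is locally Lipschitz, and it differs from $\phi_*$ only on a neighborhood of $\mathcal Z$ that shrinks to $\mathcal Z$ as $s\downarrow0$. By a partition of unity, each entry of $\cM\phi_s-\cM\phi_*$ is a finite sum of integrals
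\[
\iint_{\|y\|<s}\Big(\frac{y_i}s-\frac{y_i}{\|y\|}\Big)k(y,w)\di y\di w,\qquad k\in C_c^1 .
\]
The first factor is bounded and odd in $y$, so we may subtract $k(0,w)$ from $k$. With \eqref{eq:phistar}, this gives $\cM\phi_s=(0,I)+O(s^{q+1})$.

By the proof of Theorem~\ref{thm:main}(i), $\cM$ maps $C_c^\infty$ onto $\R^q\times\R^{q\times q}$. Using a fixed linear right inverse, we correct $\phi_s$ to a function $\tilde\phi_s$ with $\cM\tilde\phi_s=(0,I)$ and
\[
\|\tilde\phi_s\|_\infty\le\xi_*+Cs^{q+1},\qquad\cA(\tilde\phi_s)^r\le C+C\int_{\|y\|<s_0}\max(\|y\|,s)^{-r}\di y .
\]
The last integral is $O(1)$, $O(\log(1/s))$ or $O(s^{q-r})$ according as $q>r$, $q=r$ or $q<r$. Taking $s=c\,\epsilon^{1/(q+1)}$ proves the upper bounds. Right continuity extends (i) to $\xi_*$.

\emph{Lower bound.} Let $\phi$ be feasible for $\xi=\xi_*+\epsilon$. Since $\int\|S\|f=1$ and $\int\phi^TSf=\tr\Lambda_*=\xi_*$,
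\[
\int\Big(\xi-\frac{\phi^TS}{\|S\|}\Big)\|S\|\,f=\epsilon ,
\]
and the integrand is nonnegative. Work in one chart, and let $G_s=\{s/2<\|y\|<s\}$. The average of $\xi-\phi^Ty/\|y\|$ over $G_s\times W$ is at most $C\epsilon s^{-q-1}$. Hence there is $s_1=C\epsilon^{1/(q+1)}$ such that, for $s_1\le s\le s_0$, the average of $\phi^Ty/\|y\|$ over $G_s\times W$ is at least $\xi_*/2$.

Let $U_s=G_s$ if $q\ge2$, and $U_s=(-s,s)$ if $q=1$. In both cases $U_s$ is connected. Let $\bar\phi(w)$ be the mean of $\phi(\cdot,w)$ on $U_s$. As $y/\|y\|$ has mean zero on $G_s$, the average of $\|\phi-\bar\phi\|$ over $G_s\times W$ is at least $\xi_*/2$. Jensen's inequality and the Poincar\'e inequality in $y$ now give
\[
c\,s^q\le\iint_{U_s\times W}\|\phi-\bar\phi\|^r\le C\,s^r\iint_{U_s\times W}\|D_y\phi\|^r .
\]
If $q<r$, taking $s=s_1$ gives $\cA(\phi)^r\ge c\,s_1^{q-r}$, which proves (iii). If $q=r$, then $q\ge2$. Summing over disjoint dyadic shells between $s_1$ and $s_0$ gives $\cA(\phi)^r\ge c\log(1/\epsilon)$, which proves (ii). \qed

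\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

Let $\mathcal H$ be the set of locally absolutely continuous $\zeta:\R\to\R^2$ with $\|\zeta\|_\infty\le\xi$ and $\cE(\zeta)<\infty$. On this set,
\[
\cA(\zeta)^2=\cE(\zeta)+2\,|\E[\zeta_1'(Z)\zeta_2'(Z)]| .
\]

\emph{Existence and symmetry.} We first minimize $\cE$ over $\{\zeta\in\mathcal H:\cM\zeta=(0,I)\}$, which is nonempty by Theorem~\ref{thm:main}(i). Since $f_0$ is positive and continuous, a minimizing sequence has a subsequence converging locally uniformly and weakly in $H^1_{\rm loc}$. The constraints pass to the limit by dominated convergence, and $\cE$ is lower semicontinuous. So there is a minimizer $\phi$. By strict convexity two minimizers differ by a constant, which is zero because both have mean zero.

The reflection $\zeta(z)\mapsto(-\zeta_1(-z),\zeta_2(-z))^T$ preserves the problem, so it fixes $\phi$. Thus $\phi_1$ is odd, $\phi_2$ is even, and $\cA(\phi)^2=\cE(\phi)$. It follows that $\phi$ is also the unique minimizer of $\cA$ on this set.

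\emph{Multipliers.} The point $(0,I)$ is interior to $\cM\mathcal H$. The subgradient argument of Appendix~\ref{app:main} therefore gives $g=g_{b,\Lambda}$ such that $\phi$ minimizes $\frac12\cE(\zeta)-\int\zeta^Tg$ over all of $\mathcal H$. The same is true for the reflection of $g$, and hence for the average of the two. We may thus assume that
\[
g=\big(-\alpha f_0',\ -\beta(zf_0)'+\kappa f_0\big)^T .
\]

\emph{Regularity.} Let $\Pi$ be the projection onto the disc of radius $\xi$, and let $\chi\in C_c^\infty$. Since $\Pi$ is a contraction, comparing $\phi$ with $\Pi(\phi+s\chi)$ gives
\[
\tfrac12\cE(\phi+s\chi)-\tfrac12\cE(\phi)\ge\int g^T\big(\Pi(\phi+s\chi)-\phi\big)\ge-|s|\int\|g\|\,\|\chi\| .
\]
Put $w=f_0\phi'$. Letting $s\to0$ from both sides, we find $|\int w^T\chi'|\le\int\|g\|\,\|\chi\|$. Hence $w$ is absolutely continuous, with $\|w'\|\le\|g\|$. In particular $\phi\in C^1$, so $\phi\in\cL$, and (i) follows. As $w$ and $w'$ are both integrable, $w(\pm\infty)=0$.

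\emph{Optimality conditions.} For $\zeta\in\mathcal H$, minimality gives $\int w^T(\zeta-\phi)'\ge\int g^T(\zeta-\phi)$. Integrating by parts and taking the supremum over $\zeta$, we obtain
\[
\int(w'+g)^T\phi\ge\xi\int\|w'+g\| .
\]
Since $\|\phi\|\le\xi$, this forces $w'+g=\lambda\phi$ almost everywhere, where $\lambda=\|w'+g\|/\xi$ is integrable and vanishes on $\{\|\phi\|<\xi\}$. Integrating over $(z,\infty)$ gives \eqref{eq:ls}. Multiplying the two components by $\phi_1$ and $\phi_2$ and integrating over $\R$ gives
\[
\alpha=\int(f_0\phi_1'^2+\lambda\phi_1^2)>0,\qquad\beta=\int(f_0\phi_2'^2+\lambda\phi_2^2)>0 .
\]
Conversely, \eqref{eq:ls} implies \eqref{eq:obstacle}, so Proposition~\ref{prop:verify} applies. This proves (ii).

\emph{Strict improvement.} Suppose that $\phi$ is monotone. Neither component is constant, $\phi_1(0)=0$, and $\E\phi_2(Z)=0$. So both components are positive on some half line $[z_1,\infty)$, where $\|\phi\|$ is then nondecreasing.

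If $\|\phi\|<\xi$ on this whole half line, then \eqref{eq:ls} gives $\phi_1'=\alpha>0$ there, contradicting boundedness. Hence $\|\phi\|=\xi$ for all large $z$. By monotonicity, $\phi$ is then equal to a constant $(c_1,c_2)^T$ with $c_1,c_2>0$. For these $z$, \eqref{eq:ls} reads
\[
\alpha f_0(z)=c_1\int_z^\infty\lambda,\qquad\beta zf_0(z)+\kappa(1-F_0(z))=c_2\int_z^\infty\lambda .
\]
Set $z_0=c_2\alpha/(c_1\beta)>0$ and $\nu=-\kappa/\beta$. Eliminating the integral gives $(z-z_0)f_0(z)=\nu(1-F_0(z))$. Thus $\nu>0$ and $1-F_0(z)=C(z-z_0)^{-\nu}$ for all large $z$, which is excluded in (iii).

So $\phi$ is not monotone. If $A_{\rm mon}(\xi)$ is finite, it is attained, because monotonicity is preserved in the existence argument above. The uniqueness of $\phi$ then gives $A^*(\xi)<A_{\rm mon}(\xi)$. If it is infinite, the inequality follows from Theorem~\ref{thm:main}(i). \qed

\end{document}
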